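# The Polynomial Degree of Norm Clipping for Gaussian-Noised Queries on Vertically Partitioned Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Skellam Quantization Mechanism (SQM) of Bao et al. releases polynomial statistics of $m$ records whose attributes are split among $P$ clients, with the accuracy of central differential privacy. Its privacy proof assumes that every record has norm at most 1, which no client can check. What does it cost to remove this assumption from the privacy guarantee?**

**We answer this question within the template of SQM. Adaptively chosen polynomials in locally computed features are summed over the database and released with Gaussian noise calibrated to their sensitivity. For moment tensors of any fixed order, degree $\Theta(\min\{P,\sqrt{P\log m}\})$ is necessary and sufficient to keep the error of SQM up to a large constant factor. We also determine the trade-off for larger errors. The lower bound assumes a privacy budget $\rho\le 1/\ln m$, with $m$ at least a fixed polynomial in the dimension and $1/\rho$. For polynomially large $m$, a bound of $\Omega(\sqrt P)$ holds for all $\rho\le1$, for Skellam noise, and for principal component analysis. If the sensitivity bound may fail with probability $\delta$, degree $O(\log P\log(mP/\delta))$ suffices.**

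## I. Introduction

In vertical federated learning (VFL), several clients hold different attributes of the same people. Bao et al. [1] show that such clients can release a sum $\sum_x f(x)$, for any polynomial $f$, about as accurately as a trusted curator. They quantize their data, evaluate the polynomial by secure multiparty computation (MPC) [2], and add Skellam noise to obtain differential privacy (DP) [3].

**The challenge of the norm bound.** The noise is calibrated to the maximum of $\|f\|$ on the unit ball. A curator enforces this bound by clipping each record [4]. As Bao et al. observe, no VFL client can do so, and they assume the bound instead.

Each of $P$ clients can clip its own block, but the assembled record may still have norm $\sqrt P$. For the covariance matrix, such a record has a Rényi privacy loss of order $P^2$ times the stated one.

**Gaps.** The natural repair is to build clipping into the polynomial. This raises the degree $\lambda$, which is expensive in SQM because its integers carry a scaling factor $\gamma^{\lambda+1}$. To our knowledge, no lower bound on the necessary degree is known. It is also unclear how much is gained from local preprocessing, adaptive queries, or nonlinear post-processing.

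**Our objective.** We ask for privacy on *all* records and accuracy on records in the unit ball, and we seek the least degree that achieves both.

### A. Our results

Consider the moment tensor $\sum_x x^{\otimes d}$ of $m$ records, where $d=1$ gives the sum and $d=2$ the covariance matrix. Suppose we accept an error $D^d$ times that of SQM, as if records were clipped at radius $D$. Put

$$N=\frac{P}{D^2},\qquad \Lambda(D)=\min\Big\{N,\ \sqrt{N\,\lceil \ln m/\ln D\rceil}\Big\}.\tag{1}$$

Under the conditions in the abstract, the least degree is $\Theta(\Lambda(D))$ for every $D$ between a large constant and $\sqrt P$ (Theorem 1).

**A polynomial filter.** The upper bound multiplies $f$ by the acceptance probability of a game that searches for evidence of a large norm. This probability is a low-degree polynomial. Approximating a step function of $\|x\|^2$ in the standard way gives degree $O(\sqrt P\log(mP))$ for constant $D$. The game does better by letting each client sort its block by magnitude.

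**A matching lower bound.** We extract from any accurate adaptive mechanism one bounded polynomial, of the same degree, that approximates $f$. We then restrict it to sparse records and apply Markov's inequality for higher derivatives.

**Rare failures.** The lower bounds depend on calibrating the noise to a sensitivity bound that always holds, or at least holds in mean square. With $(\epsilon,\delta)$-DP, a random filter has polylogarithmic degree (Lemma 4).

## II. Preliminaries

**Notations.** Norms of vectors and tensors are Euclidean. Client $j\in[P]$ holds a block $x_j\in\mathbb R^b$ of each record $x\in\mathbb R^n$, so $n=Pb$. Let

$$\mathcal B=\{x:\|x\|\le1\},\qquad \mathcal X=\{x:\|x_j\|\le1\text{ for all }j\}.$$

The clients can enforce $x\in\mathcal X$ locally. Throughout, $P,m\ge2$ and $0<\rho\le1$. Unspecified constants depend only on the degree $d\ge1$ of the target function.

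**Queries.** A *feature* is any real function of one block $x_j$. A *query of degree $\lambda$* is a vector of polynomials of total degree at most $\lambda$ in finitely many features. Local computation is therefore free.

**Differential privacy.** Neighboring databases differ by replacing one record with any element of $\mathcal X$. A mechanism is $\rho$-zCDP [5] if it satisfies $(\alpha,\alpha\rho)$-Rényi DP [6] for all $\alpha>1$. This implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

**Polynomial inequalities.** We use two classical facts.

**Lemma 1** (Chebyshev; V. A. Markov; see [7])**.** *Let $H$ be a real polynomial of degree at most $L$.*

1. *If $|H|\le1$ on $[-1,1]$, then $|H(y)|\le(2y)^L$ for $y\ge1$.*
2. *If $|H|\le1$ on $[0,1]$, then on $[0,1]$ and for each $\ell\ge1$,*
$$\frac{|H^{(\ell)}|}{\ell!}\le\frac{(2L)^{2\ell}}{(2\ell)!}\le\Big(\frac{eL}{\ell}\Big)^{2\ell}.$$

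## III. Problem Formulation

The database $X$ has $m$ records, and the target is $F(X)=\sum_{x\in X}f(x)\in\mathbb R^q$. A *mechanism of degree $\lambda$* runs for a fixed, arbitrary number of rounds. In round $t$, it chooses a query $g_t$ of degree $\lambda$ from public coins and earlier answers, and receives

$$\sum_{x\in X}g_t(x)+Z_t,$$

where $Z_t$ is a fresh standard Gaussian vector. The noise scale is absorbed into $g_t$. The estimate $\hat F$ is any function of the coins and answers.

With a Gaussian in place of Skellam noise and no rounding, each round is the limit of a call to SQM under fine quantization.

### A. Privacy Requirements

The mechanism has *budget $\rho$* if, in every run,

$$\sum_t\|g_t(x)-g_t(x')\|^2\le2\rho\qquad\text{for all }x,x'\in\mathcal X.\tag{2}$$

This implies $\rho$-zCDP [8]. It includes the accounting of [1] by sensitivity and composition, now over $\mathcal X$ rather than $\mathcal B$. The *error* is

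$$\sup_{X\in\mathcal B^m}\big(\mathbb E\|\hat F-F(X)\|^2\big)^{1/2}.$$

**A baseline solution.** Suppose $\|f\|\le1$ on $\mathcal B$. If (2) is required only on $\mathcal B$, one query gives error $O(\sqrt{q/\rho})$, which is the guarantee of SQM. For $f(x)=x^{\otimes d}$, calibrating the same query on $\mathcal X$ multiplies the error by $\Theta(P^{d/2})$.

Our main result locates the optimal trade-off between these two extremes.

**Theorem 1.** *For each $d\ge1$ there is a constant $C$ with the following property. Suppose that*

$$C\le D\le\sqrt P,\qquad \rho\le1/\ln m,\qquad m\ge(n/\rho)^C.$$

*Then the least degree of a mechanism with budget $\rho$ and error at most $D^d\sqrt{n^d/\rho}$ for $f(x)=x^{\otimes d}$ is $\Theta(\Lambda(D))$.*

The condition on $\rho$ holds whenever the conversion in Section II gives $\epsilon\le2$ at some $\delta\le1/m$. All proofs are in the Appendix.

## IV. Proposed Solution

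### A. A Deterministic Filter

**Main idea.** A few large blocks can prove that $\|x\|>1$, and such a proof never accuses a valid record. Small blocks give only statistical evidence, but their owners can scale them up, which makes them cheaper to find. We search each scale separately and keep one common score.

Fix $D\ge16$ and a power of two $k$. For $K\in\{1,2,4,\dots,k/2\}$, client $j$ is in *class $K$* if $1/(2K)<\|x_j\|^2\le1/K$. The remaining clients are in class $k$. Client $j$ computes the features

$$y_{j,K}=K\|x_j\|^2\cdot\mathbf 1[j\text{ is in class }K]\in[0,1].$$

For an integer $h\ge1$ and $Y=P\sin^2\vartheta$, let

$$r_h(Y)=1-\Big(\frac{\sin h\vartheta}{h\sin\vartheta}\Big)^2.$$

This is a polynomial in $Y$ of degree at most $h-1$. It vanishes at 0 and maps $[0,P]$ into $[0,1]$. Set

$$D_K=D\,(K/k)^{1/4},\qquad h_K=\big\lceil\sqrt{P/K}\,/D_K\big\rceil.$$

> **Algorithm 1: The game defining $Q(x)$**
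>
> 1. Start with score 0 and no client caught.
> 2. For each $K=1,2,4,\dots,k$, make $8K$ draws as follows.
>    - Let $Y$ be the sum of $y_{j,K}$ over uncaught clients.
>    - Catch one uncaught client $j$ with probability $y_{j,K}\,r_{h_K}(Y)/Y$. Catch nobody with the remaining probability $1-r_{h_K}(Y)$.
>    - After a catch, add $1/(2K)$ to the score.
> 3. Accept if the final score is below 2.

Let $Q(x)$ be the acceptance probability. The game is never played, and serves only to define the polynomial $Q$.

**Lemma 2** (Filter)**.** *The query $Q$ has degree at most $51\sqrt{Nk}$, and*

$$0\le Q(x)\le\min\{1,\,64D^2/\|x\|^2\}\quad\text{on }\mathcal X.$$

*On $\mathcal B$ we have $Q\ge1-D^{-2k}$, and $Q=1$ if $k\ge N$.*

Releasing a scaled sum of $f\,Q^{\lceil d/2\rceil}$ gives the upper bound. It needs neither condition of Theorem 1 on $m$ and $\rho$.

**Lemma 3** (Privacy and utility)**.** *Let $f:\mathbb R^n\to\mathbb R^q$ be a polynomial of degree at most $d$ with $\|f\|\le1$ on $\mathcal B$, and let $16\le D\le\sqrt P$. One query of degree $O(\Lambda(D))$ achieves budget $\rho$ and error at most $(48D)^d\sqrt{q/\rho}$.*

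### B. A Random Filter

A random polynomial can vanish on a given large record with high probability, while being very large for the remaining coins. This violates (2), but approximate DP tolerates it.

**Lemma 4.** *Let $f$ be as in Lemma 3 and $0<\delta<1/2$. One query with public coins and degree $O(\log P\log(mP/\delta))$, released with Gaussian noise, achieves $(\rho+2\sqrt{\rho\ln(1/\delta)},\,2\delta)$-DP on $\mathcal X$ and error $O(\sqrt{q/\rho})$.*

## V. Lower Bounds

In this section, $f(x)=x^{\otimes d}$ and $P\ge d$. Let $\mathcal S$ be the family of sets of $d$ attributes owned by $d$ distinct clients. Then $|\mathcal S|=\binom Pd b^d\ge(n/d)^d$. For $S\in\mathcal S$, write $z^S=\prod_{a\in S}z_a$, and identify $S$ with the tensor entry that lists it in increasing order.

### A. A Bound for Every Budget

**Main idea.** Sparse records are valid, but the union of many of them is not. A low-degree query that is bounded on the unions must respond weakly to a typical sparse record.

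Say that a client is *on* if its block is a uniformly random signed basis vector, and *off* if its block is zero. A *random query* $G$ is a query of degree $\lambda$ that depends on a random outcome. We regard $G(x)$ as an element of $L^2$ of that outcome, with norm $\|\cdot\|_{L^2}$.

Fix $k\ge d$. Given $S\in\mathcal S$ and $s\in[0,1]$, draw $z$ as follows. Put uniform signs on $S$ and zeros elsewhere in the blocks that meet $S$. Turn each other client on independently with probability $s$. Define

$$G_S(s)=\mathbb E_z\big[z^S\,G(z/\sqrt k)\big].$$

**Lemma 5.** *Suppose $\|G(x)\|_{L^2}^2\le2\rho$ on $\mathcal X$. Then $G_S(s)$ is a polynomial in $s$ of degree at most $\lambda-d$, which is zero if $\lambda<d$. Moreover,*

$$(s/b)^d\sum_{S\in\mathcal S}\|G_S(s)\|_{L^2}^2\le2\rho\qquad(0\le s\le1).\tag{3}$$

The next lemma also covers *Skellam rounds*. In such a round, $\sqrt{2\mu}\,g_t$ is integer-valued and $\sqrt{2\mu}\,Z_t$ has independent $\mathrm{Sk}(\mu)$ coordinates, for some $\mu>0$.

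**Lemma 6.** *There is a constant $c>0$ with the following property. Let $\lambda\ge1$, and let $B$ be an integer with*

$$1\le B\le c\,(\sqrt P/\lambda)^d/\sqrt\rho,\qquad m\ge(2n)^dB.$$

*Every mechanism of degree $\lambda$ and budget $\rho$, with Gaussian or Skellam rounds, has error at least $cBn^{d/2}$.*

Take $B$ to be a large constant times $1/\sqrt\rho$, rounded up. Then error $O(\sqrt{n^d/\rho})$ requires $\lambda=\Omega(\sqrt P)$ once $m$ exceeds a constant times $n^d/\sqrt\rho$.

### B. The Dependence on the Number of Records

**Challenge.** For a single query with a linear estimate, biases add up over the records, so the query must approximate $f$ very closely. A general mechanism might instead estimate its bias and correct it. We must rule this out without increasing the degree.

**Main idea.** Insert $r$ copies of a record $x$ into a random database. For Gaussian noise, the expected output extends to an entire function of $r$, and its derivative at 0 is a query of degree $\lambda$ in $x$. Accuracy makes this function nearly linear at $r=0,1,\dots,R$. Interpolation then determines the derivative.

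**Lemma 7** (Linearization)**.** *Let $m$ exceed an absolute constant, and let $\rho\le1/\ln m$. Suppose a mechanism with Gaussian rounds has degree $\lambda$, budget $\rho$ and error at most $E$. For every finitely supported distribution $\pi$ on $\mathcal B$, there are a scalar random query $G$ of degree $\lambda$ and a random tensor $A$ such that*

$$\|G(x)\|_{L^2}^2\le2\rho\ \text{ on }\mathcal X,\qquad \mathbb E\|A\|^2\le E^2,$$

*and $p(x)=\mathbb E[A\,G(x)]$ satisfies*

$$\big(\mathbb E_{x\sim\pi}\|p(x)-f(x)\|^2\big)^{1/2}\le E\,m^{-1/20}.$$

Theorem 1 applies this lemma to records with up to $k\asymp\min\{N,\ln m/\ln D\}$ nonzero blocks.

## VI. Applications

### A. Principal Component Analysis

The *loss* of a unit vector $v$ is the top eigenvalue of $X^TX$ minus $\|Xv\|^2$. Gaussian perturbation of $X^TX$ gives expected loss $O(\sqrt{n/\rho})$ in the central model [9]. This is the benchmark used in [1].

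Lemma 3 with $D=16$ attains this loss at degree $O(\sqrt{P\log m})$, because the loss is at most twice the spectral norm of the perturbation. (For $P<256$, the baseline suffices.) A mechanism cannot do much better by avoiding the covariance matrix.

**Corollary 1.** *There is a constant $c>0$ with the following property. Let $B$ be an integer with $1\le B\le c\sqrt P/(\lambda\sqrt\rho)$ and $m\ge2n^2B$. Every mechanism of degree $\lambda\ge1$ and budget $\rho$ that outputs a unit vector has expected loss at least $cB\sqrt n$ on some $X\in\mathcal B^m$. This holds for Gaussian or Skellam rounds.*

Hence the central rate requires degree $\Omega(\sqrt P)$ once $m$ exceeds a constant times $n^2/\sqrt\rho$.

### B. Logistic Regression

The approximate gradient in [1] is $(\frac12-y+\frac14\langle w,x\rangle)x$, with $y\in\{0,1\}$ and $\|w\|\le1$. Multiplying it by $Q(x)$ with $D=16$ bounds its norm by a constant on all of $\mathcal X$. Choose $k$ as in the proof of Lemma 3. A full-batch gradient then has total bias below 1 on valid data, and its noise grows by only a constant factor. The degree is $O(\sqrt{P\log m})$.

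### C. Discussions

**On data partitioning.** When the norm bound is assumed, the server-observed trade-off of SQM does not depend on the number of clients [1]. When it must be enforced, the number of clients controls the degree. Within the range of Theorem 1, the block size $b$ does not affect its order of growth.

**On the scope of the lower bounds.** They concern the model of Section III.

- They do not apply to general MPC, which can clip with secure comparisons, or to randomized encodings [10].
- They do not cover secret subsampling, private rounding coins, or other noise distributions.
- We do not know whether Theorem 1 needs $\rho\le1/\ln m$.

The results are asymptotic. The constants are not optimized, and we make no claim about running time.

## VII. Related Work

**DP on vertically partitioned data.** The closest work is [1], which poses the clipping difficulty and assumes the norm bound. Other systems use general MPC [11], [12]. The lower bounds in [13]–[15] concern parties that have no secure computation available. Hu and Cadambe [16] study one-round private multiplication with few nodes. None of these bounds concerns the degree needed to control sensitivity.

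**Extending private algorithms.** Privacy on all inputs with accuracy on a promised set is the goal of restricted sensitivity and Lipschitz extensions [17], [18]. We ask that the extension be a polynomial. Lemma 7 is in the spirit of reductions from general mechanisms to linear or Gaussian ones [19], [20], which do not track degree.

**Approximate degree.** The use of symmetrization and Markov's inequality follows Nisan and Szegedy [21]. Approximating OR on $P$ bits to error $\eta$ takes degree $\Theta(\min\{P,\sqrt{P\log(1/\eta)}\})$ [22], [23].

Our draws imitate Grover search. Finding a few marked items exactly, in order to reduce the error, is an idea from [23], [24]. Lemma 4 adapts the probabilistic polynomials for OR of [25], [26].

What is new here is the filter for real-valued norms, the tight dependence on the radius $D$, and the lower bounds for adaptive noisy mechanisms with arbitrary post-processing.

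## VIII. Conclusion

The norm assumption of SQM can be removed from its privacy guarantee by raising the degree. For sensitivity-calibrated Gaussian queries in the range of Theorem 1, the necessary degree is given by (1) up to constant factors. The optimal degree under approximate DP remains open.

## Appendix

### A. Proofs of the Upper Bounds

*Proof of Lemma 2.* Fejér's identity gives $r_h(Y)=2h^{-2}\sum_{i,i'=1}^h\sin^2((i-i')\vartheta)$. Using $|\sin i\vartheta|\le|i|\,|\sin\vartheta|$ for the first bound and the definition for the second,

$$r_h(Y)\le\frac{(h^2-1)Y}{3P},\qquad 1-r_h(Y)\le\frac{P}{h^2Y}.\tag{4}$$

**Degree.** Fix the list of outcomes of all draws. It determines the score and the uncaught clients at each draw. Its probability is a product of polynomials in the features, with one factor of degree at most $h_K-1$ per draw. Summing over accepting lists, we get

$$\deg Q\le\sum_K8K(h_K-1)\le8\sqrt{Nk}\sum_K(K/k)^{1/4}\le51\sqrt{Nk}.$$

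**Valid records.** Let $x\in\mathcal B$. A catch of client $j$ in a class $K<k$ scores less than $\|x_j\|^2$, so these catches score at most 1 in total. Rejection thus needs at least $2k$ catches in class $k$.

In that class, $Y\le k$. Since $\lceil y\rceil^2-1\le3y^2$ for $y>0$, (4) bounds the conditional probability of each catch by $D^{-2}$. Hence

$$1-Q(x)\le\binom{8k}{2k}D^{-4k}\le(4/D)^{4k}\le D^{-2k}.$$

If $k\ge N$, then $h_k=1$ and class $k$ has no catches, so $Q(x)=1$.

**Large records.** Put $v=\|x\|^2/(8D^2)$. The claim is $Q(x)\le8/v$, so assume $v\ge8$. Call $\|x_j\|^2$ the *mass* of client $j$.

On acceptance, the caught mass is at most twice the score, so it is below $4\le\|x\|^2/2$. Since $\sum_KD_K^2\le4D^2$, the uncaught mass exceeds $v\sum_KD_K^2$. Some class $K$ therefore has uncaught mass above $vD_K^2$ throughout the game. It has fewer than $4K$ catches, and so at least $4K$ misses.

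A draw that starts with this much uncaught mass has $Y>KvD_K^2$. By (4), it misses with conditional probability at most $1/v$. A union bound over the class and the set of missed draws gives

$$Q(x)\le\sum_{K\ge1}2^{8K}v^{-4K}\le2(4/v)^4\le8/v.\qquad\square$$

*Proof of Lemma 3.* Let $k$ be the least power of two that is at least $\min\{N,\lceil\ln m/\ln D\rceil\}$. By Lemma 2, $g=f\,Q^{\lceil d/2\rceil}$ has degree $O(\Lambda(D))$, and $1-Q\le1/m$ on $\mathcal B$. Thus $\|\sum_{x\in X}g(x)-F(X)\|\le d$ for $X\in\mathcal B^m$.

Apply Lemma 1(1) to each unit linear functional of $f$ along a line through 0. This gives

$$\|f(x)\|\le(2\max\{1,\|x\|\})^d.\tag{5}$$

So $\|g\|\le(16D)^d$ on $\mathcal X$. The query $\kappa g$ with $\kappa=\sqrt{\rho/2}\,(16D)^{-d}$ satisfies (2). Dividing its answer by $\kappa$ gives error at most $d+\sqrt q/\kappa\le(48D)^d\sqrt{q/\rho}$. □

*Proof of Lemma 4.* Let $J=\lceil\log_2P\rceil$ and $L=\lceil3\ln(4(J+1)m^3/\delta)\rceil$. Draw independent public $U_{j,i}$ uniformly from $[0,1)$, and set

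$$T_i(x)=\sum_j\big\lfloor L2^{-i}\|x_j\|^2+U_{j,i}\big\rfloor\qquad(0\le i\le J).$$

Let $\chi$ be the polynomial of degree at most $16L$ that equals 1 on $\{0,\dots,2L\}$ and 0 on $\{2L+1,\dots,16L\}$. Put $\tilde Q=\prod_i\chi(T_i)$. Its degree is at most $16L(J+1)$.

For fixed $x$, $T_i$ is a sum of independent Bernoulli variables, some of them constant, with mean $\mu_i=L2^{-i}\|x\|^2$. Chernoff's bounds give $\Pr[T_i>2\nu]\le e^{-\nu/3}$ for $\nu\ge\mu_i$, and $\Pr[T_i\le\mu_i/2]\le e^{-\mu_i/8}$. So the following holds except with probability $2(J+1)e^{-L/3}\le\delta/(2m^3)$.

- If $\|x\|^2\le1$, every $T_i\le2L$, so $\tilde Q(x)=1$.
- If $1<\|x\|^2\le8$, every $T_i\le16L$, so $\tilde Q(x)\in\{0,1\}$.
- If $\|x\|^2>8$, the index with $\mu_i\in(4L,8L]$ has $2L<T_i\le16L$, so $\tilde Q(x)=0$.

In each case $\|f(x)\tilde Q(x)\|\le6^d$, by (5).

Release the query $\kappa f\tilde Q$ with $\kappa=\sqrt{\rho/2}\,6^{-d}$. Fix two neighboring databases. Except with probability $\delta$ over the coins, both differing records obey the bound $6^d$. For those coins, the two answers are Gaussians whose means differ by at most $\sqrt{2\rho}$. The conversion in Section II gives the privacy claim.

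Divide the answer by $\kappa$ and project it onto the ball of radius $m$, which contains $F(X)$ for $X\in\mathcal B^m$. The mean squared error is at most $q/\kappa^2+(2m)^2\cdot m\cdot\delta/(2m^3)=O(q/\rho)$. □

### B. Proofs of the Lower Bounds

*Proof of Lemma 5.* Fix the random outcome and a monomial of $G$. If the monomial omits a client that owns an attribute in $S$, averaging over that sign gives zero. Otherwise it involves at most $\lambda-d$ other clients, and the law of each is affine in $s$. This proves the degree bound.

Now turn every client on independently with probability $s>0$. By sign symmetry, the functions $z^S$ are orthogonal. They satisfy

$$\mathbb E(z^S)^2=(s/b)^d,\qquad \mathbb E_z[z^SG(z/\sqrt k)]=(s/b)^dG_S(s).$$

Since $z/\sqrt k\in\mathcal X$, Bessel's inequality gives (3). □

*Proof of Lemma 6.* For $\sigma\in\{\pm1\}^{\mathcal S}$, build a database $X_\sigma\in\mathcal B^m$. For each $S$, include $B$ copies of each of the $2^{d-1}$ vectors $z/\sqrt d$, where $z$ is a sign vector supported on $S$ with $z^S=\sigma_S$. Fill the rest with zero records, of which there is at least one. Entry $S$ of $F(X_\sigma)$ is $\sigma_SB2^{d-1}d^{-d/2}$.

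Fix $\sigma$, run the mechanism on $X_\sigma$, and let $G(x)=(g_t(x)-g_t(0))_t$. By (2), Lemma 5 applies with $k=d$. The left side of (3) is a polynomial of degree at most $2\lambda$ with values in $[0,2\rho]$ on $[0,1]$. Lemma 1(2) bounds its coefficient of $s^d$, which gives

$$\sum_S\|G_S(0)\|_{L^2}^2\le2\rho\,b^d(2e\lambda/d)^{2d}.\tag{6}$$

Shifting a Gaussian answer by $w$ has KL divergence $\|w\|^2/2$. For Skellam noise and an integer shift $v$, the Rényi divergence of order 2 is at most $\|v\|^2/(2\mu)+3\|v\|_1/(4\mu)$; see [27] and [1, Lemma 1]. As $\|v\|_1\le\|v\|^2$, the KL divergence in our units is at most $\frac52\|w\|^2$ in both cases.

Flipping $\sigma_S$ shifts the query sums by $\pm B2^dG_S(0)$. By the chain rule, the KL divergence between the two transcripts is at most $\frac52B^24^d\|G_S(0)\|_{L^2}^2$. By (6), its average over $S$ is at most

$$5B^2\rho\,\big(16e^2\lambda^2/(dP)\big)^d,$$

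which is at most $1/50$ for small $c$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/10$. Therefore:

$$\text{for uniform }\sigma,\text{ any guess gets at most }55\%\text{ of the signs right in expectation.}\tag{7}$$

Guess $\sigma_S$ by the sign of $\hat F_S$. Each wrong guess contributes at least $B^24^{d-1}d^{-d}$ to the squared error. Since $|\mathcal S|\ge(n/d)^d$, the lemma follows. □

*Remark.* This proof uses (2) only through $\mathbb E\sum_t\|g_t(x)-g_t(0)\|^2\le2\rho$. For Gaussian rounds, that expectation is twice the KL divergence caused by replacing a zero record with $x$. So Lemma 6 also holds whenever a Gaussian transcript, including its coins, satisfies $(\alpha,\rho)$-Rényi DP for some $\alpha>1$, however this is proved.

*Proof of Corollary 1.* Let $e_0$ be the basis vector of an attribute of client 1, and let $n'=(P-1)b\ge n/2$. Take the databases $X_\sigma$ above for $d=1$ and the other $P-1$ clients, with $2n'B$ records.

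Map each record $x$ to $(e_0+x)/\sqrt2$. Add records $e_a/\sqrt2$ until every diagonal entry of $X^TX$ equals $n'B$. These records do not depend on $\sigma$, and the total is at most $2n^2B$. Fill the rest with zeros. Then

$$X^TX=n'B\,I+\tfrac B2(e_0\sigma^T+\sigma e_0^T).$$

A mechanism on these databases is simulated by one on $X_\sigma$ with the same degree and budget, so (7) applies.

Given the output $v$, guess $\sigma_a$ by the sign of $v_0v_a$. If a fraction $\alpha$ of these guesses is right, Cauchy–Schwarz gives $v_0\langle v,\sigma\rangle\le\frac12\sqrt{\alpha n'}$. The loss is then at least $\frac12B\sqrt{n'}(1-\sqrt\alpha)$. By (7) and Jensen's inequality, its expectation is at least $B\sqrt{n'}/8$. □

*Proof of Lemma 7.* Let $R=\lfloor(\ln m)/16\rfloor$ and $J=\lfloor m/R\rfloor$. Form a random database from $J$ independent slots of $R$ records, with zeros in any leftover positions. A slot draws $x\sim\pi$ and a uniform $r\in\{0,\dots,R\}$. It holds $r$ copies of $x$ and $R-r$ zeros.

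**One slot barely affects the bias.** The bias $\beta(X)=\mathbb E[\hat F\mid X]-F(X)$ has norm at most $E$. Let

$$\beta_1(x,r)=\mathbb E[\beta\mid\text{slot 1 draws }(x,r)]-\mathbb E\beta.$$

The corresponding functions of the $J$ slots are mutually orthogonal projections of $\beta$. They have equal norms, because queries ignore the order of the records. Thus $J\,\mathbb E\|\beta_1\|^2\le E^2$, and for each $r$,

$$\mathbb E_{x\sim\pi}\|\beta_1(x,r)\|^2\le(R+1)E^2/J.\tag{8}$$

**An entire function.** From now on, run the mechanism on the random database $X$ with slot 1 filled with zeros. Define

$$A=\hat F-F(X),\qquad G(x)=\sum_t\langle g_t(x)-g_t(0),Z_t\rangle,\qquad V(x)=\sum_t\|g_t(x)-g_t(0)\|^2.$$

Then $\mathbb E\|A\|^2\le E^2$, and $G$ is a random query of degree $\lambda$. Each $g_t$ is chosen before $Z_t$, so $\mathbb E\,G(x)^2=\mathbb E\,V(x)\le2\rho$.

Fix $x$. For $\tau\in\mathbb C$, put

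$$L_\tau=\exp\big(\tau G(x)-\tau^2V(x)/2\big),\qquad h(\tau)=\mathbb E[A\,L_\tau].$$

For real $a$, we have $\mathbb E L_a=1$. Since $|L_\tau|^2=L_{2\operatorname{Re}\tau}\,e^{|\tau|^2V(x)}$ and $V(x)\le2\rho$, Cauchy–Schwarz gives

$$\|h(\tau)\|\le E\,e^{\rho|\tau|^2}.\tag{9}$$

The same bound holds for $\mathbb E\|AL_\tau\|$. By the theorems of Fubini and Morera, $h$ is entire, and $h'(0)=p(x)$.

For an integer $0\le r\le R$, $L_r$ is the likelihood ratio of the transcript when slot 1 holds $r$ copies of $x$. Since $f(0)=0$, for $x$ in the support of $\pi$ we obtain

$$h(r)-h(0)=r\,f(x)+\beta_1(x,r)-\beta_1(x,0).\tag{10}$$

**Interpolation.** The polynomial interpolating $h$ at $0,\dots,R$ has derivative at 0 equal to

$$I=\sum_{r=1}^Rc_r\,(h(r)-h(0)),\qquad c_r=\frac{(-1)^{r-1}}r\binom Rr.$$

Here $\sum_r rc_r=1$ and $\sum_r|c_r|\le2^R$. With $\omega(\tau)=\prod_{r=0}^R(\tau-r)$, Hermite's remainder formula gives

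$$h'(0)-I=\frac{\omega'(0)}{2\pi i}\oint_{|\tau|=4R}\frac{h(\tau)}{\tau\,\omega(\tau)}\,d\tau.$$

On this circle, $|\omega|\ge4R(3R)^R$ and $\rho|\tau|^2=16\rho R^2\le R$. Also $|\omega'(0)|=R!\le e\sqrt R\,(R/e)^R$. By (9), $\|h'(0)-I\|\le E\,3^{-R}$.

Together with (8) and (10), this gives

$$\big(\mathbb E_\pi\|p-f\|^2\big)^{1/2}\le E\Big(3^{-R}+2^{R+1}\sqrt{(R+1)/J}\Big).$$

We have $3^{-R}\le3m^{-0.068}$ and $2^R\le m^{0.044}$. For large $m$, the right side is at most $E\,m^{-1/20}$. □

*Proof of Theorem 1.* For the upper bound, apply Lemma 3 with $D/48$ in place of $D$. For $D\ge768$, we have $\Lambda(D/48)=O(\Lambda(D))$.

For the lower bound, let $E=D^d\sqrt{n^d/\rho}$, and take a mechanism of degree $\lambda$ with error at most $E$. Taking $C\ge40d$ ensures $E\le(n/\rho)^d\le m^{1/40}$. A mechanism of degree 0 ignores the data and has error at least $m/2>E$, so $\lambda\ge1$.

Let $k$ be the largest even integer with

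$$k\le\min\Big\{\frac N{4d^2},\ \frac{\ln m}{40\ln D}\Big\}.$$

We will need $k$ to exceed a constant $k_0(d)$. The second entry of the minimum is at least $C/20$. For large $C$, the case $k<k_0$ therefore forces $\Lambda(D)\le N=O(1)$, and $\lambda\ge1$ suffices. Assume $k\ge k_0$. It remains to show $\lambda=\Omega(\sqrt{Nk})$.

Let $\pi_w$ be the law of $z/\sqrt k$ when a uniformly random set of $w$ clients is on. Apply Lemma 7 to the uniform mixture of $\pi_d,\dots,\pi_k$, which is supported on $\mathcal B$. The resulting approximation error is at most $m^{-1/40}\le D^{-k}$. Define the real polynomial

$$\varphi(s)=\frac{k^{d/2}}{|\mathcal S|}\sum_{S\in\mathcal S}\mathbb E[A_S\,G_S(s)].$$

**The polynomial decays.** For $0<s\le1$, Cauchy–Schwarz and (3) give

$$|\varphi(s)|\le k^{d/2}(d/n)^d\,E\sqrt{2\rho}\,(b/s)^{d/2}\le(s_*/s)^{d/2},\qquad s_*=\frac{2d^2k}{N}\le\frac12.$$

So $H(s)=(s/s_*)^d\varphi(s)^2$ has degree at most $2\lambda$ and maps $[0,1]$ into $[0,1]$.

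**The polynomial is flat near zero.** In the definition of $G_S(s)$, the number of further clients that are on is $W\sim\mathrm{Bin}(P-d,s)$. Hence $\varphi(s)=\mathbb E\,\psi(d+W)$, where

$$\psi(w)=k^{d/2}\,\mathbb E_{S,z}\big[z^S\,p_S(z/\sqrt k)\mid W=w-d\big]$$

and $S$ is uniform in $\mathcal S$. Under this conditioning, $z/\sqrt k$ has law $\pi_w$, and $k^{d/2}z^Sf_S(z/\sqrt k)=1$. Each $\pi_w$ has weight at least $1/k$ in the mixture, so

$$|\psi(w)-1|\le k^{(d+1)/2}D^{-k}\qquad(d\le w\le k).$$

For every $w$, Cauchy–Schwarz gives

$$|\psi(w)|\le k^{d/2}E\sqrt{2\rho/|\mathcal S|}\le\sqrt2\,(dk)^{d/2}D^d.$$

Put $s_0=k/(2eD^2P)$. For $s\le s_0$ and $k\ge2d$,

$$\Pr[d+W>k]\le\Pr[W\ge k/2]\le(2ePs/k)^{k/2}\le D^{-k}.$$

Since $D\ge2$ and $k\ge k_0$, these three estimates give $|\varphi-1|\le D^{-k/2}$ on $[0,s_0]$. As $s_0\le s_*$, it follows that

$$|H(s)-(s/s_*)^d|\le3D^{-k/2}\qquad(0\le s\le s_0).\tag{11}$$

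**Extrapolation.** Let $\Gamma=2s_*/s_0=8ed^2D^4$. Then $4\Gamma\le D^a$ for $a=4+\log_2(32ed^2)$. Put $\ell=\lfloor k/(4a)\rfloor$. For $k\ge k_0$, we have

$$\ell>d,\qquad 3D^{-k/2}(4\Gamma)^\ell\le\tfrac14.$$

Let $\tilde H$ be the Taylor polynomial of $H$ at 0 of degree $\ell-1$, and let $\zeta=8e^2\lambda^2s_*/\ell^2$. By Lemma 1(2),

$$|H(s)-\tilde H(s)|\le\big(\zeta s/(2s_*)\big)^\ell\qquad(0\le s\le1).$$

The polynomial $U(s)=\tilde H(s)-(s/s_*)^d$ has degree below $\ell$. By (11), $|U|\le3D^{-k/2}+(\zeta/\Gamma)^\ell$ on $[0,s_0]$. Lemma 1(1), rescaled to this interval, bounds $|U(\Gamma s_0)|$ by $(4\Gamma)^\ell$ times that quantity. Thus $|U(2s_*)|\le\frac14+(4\zeta)^\ell$.

Since $2s_*\le1$, we have $H(2s_*)\le1$, and so

$$1\le2^d-H(2s_*)\le\tfrac14+(4\zeta)^\ell+\zeta^\ell.$$

As $\ell\ge2$, this forces $\zeta>1/8$. Therefore

$$\lambda>\frac{\ell}{8e\sqrt{s_*}}=\Omega(\sqrt{Nk})=\Omega(\Lambda(D)).\qquad\square$$
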